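# Lower bounds on the cost of turning pseudo-models into models in the full coalitional multiagent epistemic logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision procedures for the epistemic logic CMAEL(CD) find pseudo-models, in which the relation of a coalition may be smaller than the intersection of the relations of its members. Let $f(N,k)$ be the number of states needed, in the worst case, by a model of a $k$-agent formula that has an $N$-state pseudo-model. We prove that $f(N,k)=N^k\cdot 2^{\Theta(k^2)}$ for large $k$ and $N\ge 2^k$. We also prove that $2^{\Omega(k^2/\log^2k)}$ states may be needed when the pseudo-model has only two states. Both results come from one lower bound, which holds for all $N\ge2$ and all large $k$.

## 1 Introduction

The distributed knowledge of a coalition is interpreted by the intersection of its members' indistinguishability relations. Canonical models, filtrations and tableaux do not respect intersections. Proofs of completeness and decidability therefore usually build a *pseudo-model* first, and then convert it into a model [8]. Goranko and Shkatov [9] take this route for CMAEL(CD), the logic with common and distributed knowledge for all coalitions, as does the revised treatment in [1]. Their aim is constructive: a satisfiable formula should be supplied with a model. However, their conversion [9, Lemma 4.4] unravels a finite pseudo-model into an infinite one. So does that of Goubault et al. [10], who argue for pseudo-models partly because they are more concise.

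We ask how far this step can be improved by any method. Let $f(N,k)$ be the least $M$ such that every formula over $k$ agents that is satisfiable in a pseudo-model with at most $N$ states is satisfiable in a model with at most $M$ states. Our main result is the first inequality in

$$N^k\cdot 2^{(k/(48\lambda))^2}\ \le\ f(N,k)\ \le\ N^k\cdot 2^{k(k-1)},\qquad \lambda=\max\Bigl\{13,\ \log\frac{k}{\log N}\Bigr\},$$

which holds for all $N\ge2$ and $k\ge2^{19}$. Logarithms are binary, and the constants are not optimized. For $N\ge2^k$, this determines the coefficient of $N^k$ as $2^{\Theta(k^2)}$. For $N=2$, it gives $f(2,k)=2^{k^{2-o(1)}}$. In particular, no conversion achieves size $(kN)^{O(k)}$.

The closest earlier work concerns secret sharing. A model that simulates a two-state pseudo-model is essentially a *weakly private* scheme for sharing one bit, in the sense of Beimel and Franklin [3]. Beimel, Ishai, Kushilevitz and Li [4] show that such schemes always exist with $O(k)$-bit shares, and they also treat a generalized form of secret sharing. In logic, Bárány, Gottlob and Otto [2] construct finite guarded covers of polynomial size for fixed width. Our upper bound is in the spirit of these results. It is a direct use of bounded time-stamps [11], and we include it only to show that the lower bound is tight.

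As for lower bounds, $N^k$ follows from the standard argument for $k$-out-of-$k$ sharing (cf. [5]), and we know of no stronger published bound on $f$. For perfect secret sharing, Csirmaz [6, 7] proved that the total share size can be $\Omega(k^2/\log k)$ times the size of the secret, and Williamson [12] improved this to $\Omega(k^2)$. These entropy arguments need a probability distribution with perfect privacy, which a model does not provide. Indeed, their conclusions fail under weak privacy for long secrets [3]. Moreover, we must count the tuples of local states that actually occur, and large shares alone do not make this number large.

Our proof borrows two ideas. One is Csirmaz's use of a small block of participants with exponentially many incomparable subsets. The other is the halving argument by which Israeli and Li [11] bound the length of time-stamps.

Section 2 fixes the syntax and semantics. Section 3 reduces the problem to one about covers and gives the upper bound. Section 4 proves the lower bound. Section 5 treats local states, secret sharing, and the size of models as a function of the size of the formula.

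## 2 Syntax and semantics of the logic CMAEL(CD)

Fix a set $\Sigma$ of $k\ge2$ agents and a countably infinite set of atoms. Formulae are given by

$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid \mathbf D_A\varphi\mid \mathbf C_A\varphi,$$

where $p$ is an atom and $\emptyset\ne A\subseteq\Sigma$. We write $\widehat{\mathbf D}_A$ for $\neg\mathbf D_A\neg$, and $[q]$ for $\{1,\dots,q\}$.

**Definition 2.1.** A *pseudo-model* consists of a non-empty set of states, a labeling of the states by sets of atoms, and an equivalence relation $\sim_A$ for every non-empty $A\subseteq\Sigma$, such that ${\sim_A}\subseteq{\sim_B}$ whenever $B\subseteq A$. It is a *model* if ${\sim_A}=\bigcap_{a\in A}\sim_a$ for every such $A$.

These are the pseudo-CMAEMs and CMAEMs of [9]. By convention, $\sim_\emptyset$ is the universal relation.

A state $t$ is *$A$-reachable* from $s$ if a finite path along the relations $\sim_a$, $a\in A$, leads from $s$ to $t$. The formula $\mathbf D_A\varphi$ is true at $s$ if $\varphi$ is true at all $t\sim_As$. The formula $\mathbf C_A\varphi$ is true at $s$ if $\varphi$ is true at all states $A$-reachable from $s$. A pseudo-model is *connected* if all its states are $\Sigma$-reachable from one another.

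In a model, the *local state* of an agent $a$ at $w$ is the $\sim_a$-class of $w$. We write $w|A$ for the tuple of local states of the members of $A$, and $F|A=\{\,w|A : w\in F\,\}$ for a set $F$ of states. What distinguishes models from pseudo-models is that

$$w\sim_Aw'\iff w|A=w'|A. \tag{1}$$

We write $\#X$ for the cardinality of $X$.

## 3 Covers

In this section, we replace satisfiability by a structural notion and show that small covers exist.

**Definition 3.1.** A *cover* of a pseudo-model $\mathcal P$ with state set $S$ is a model with state set $W$, together with a map $\pi:W\to S$, such that for every $A\subseteq\Sigma$:

- **(Forth)** if $w\sim_Aw'$, then $\pi(w)\sim_A\pi(w')$;
- **(Back)** if $\pi(w)\sim_At$, then $\pi(w')=t$ for some $w'\sim_Aw$.

For $A=\emptyset$, (Back) says that $\pi$ is onto. The definition ignores labels. If each $w$ is given the label of $\pi(w)$, then $\pi$ is a bounded morphism, so $w$ and $\pi(w)$ satisfy the same formulae. Conversely, one formula can force a cover.

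**Lemma 3.2.** *Let $\mathcal P$ be a finite connected pseudo-model. There is a formula $\theta$, satisfiable in a relabeling of $\mathcal P$, such that every model satisfying $\theta$ has a submodel that covers $\mathcal P$.*

**Proof.** Take an atom $p_s$ for each state $s$, and let $\chi$ say that exactly one of these atoms is true. Put

$$\theta=\mathbf C_\Sigma\Bigl(\chi\wedge\bigwedge_{s}\ \bigwedge_{A\neq\emptyset}\Bigl(p_s\to\Bigl(\mathbf D_A\bigvee_{t\sim_As}p_t\Bigr)\wedge\bigwedge_{t\sim_As}\widehat{\mathbf D}_Ap_t\Bigr)\Bigr).$$

This formula is true in $\mathcal P$ when each $s$ is labeled by $\{p_s\}$.

Suppose $\theta$ is true at a state of a model. Let $W$ be the set of states $\Sigma$-reachable from it, and let $\pi(w)$ be the unique $s$ such that $p_s$ is true at $w$. Then $\theta$ expresses (Forth) and (Back) for non-empty $A$. As $\mathcal P$ is connected, (Back) for single agents shows that $\pi$ is onto. □

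For the upper bound, each agent stores a state of $\mathcal P$ and a time-stamp, and a coalition relies on the member with the newest stamp. The stamps are made of the pairwise handshake bits familiar from distributed computing.

**Lemma 3.3.** *Every pseudo-model with $N$ states has a cover with at most $N^k2^{k(k-1)}$ states, in which every agent has at most $N2^{k-1}$ local states.*

**Proof.** Order $\Sigma$ linearly, and fix a representative of each $\sim_\Sigma$-class. Consider the tuples

$$w=\bigl(s,\ (s_a)_{a\in\Sigma},\ (h_{ab})_{a\ne b}\bigr),$$

where $s$ is a state, each $s_a$ is a representative, and each $h_{ab}$ is a bit. For $a<b$, call $b$ *newer* than $a$ if $h_{ab}=h_{ba}$, and call $a$ newer than $b$ otherwise. Let $E_a$ consist of $a$ and the agents older than $a$.

Let $W$ be the set of tuples in which "newer" is a linear order and $s_a\sim_{E_a}s$ for every $a$. This set is non-empty, since all $s_a$ may be the representative of $s$. Put $\pi(w)=s$. Two tuples are $\sim_a$-related if they agree on $s_a$ and on $(h_{ab})_{b\ne a}$. Coalitions are interpreted by intersection.

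For the newest agent $a$ we have $E_a=\Sigma$, so $s_a$ is determined by $s$. Both size bounds follow.

For (Forth), let $w\sim_Aw'$ with $A\neq\emptyset$. The newest member $a$ of $A$ is the same in both tuples, and $A\subseteq E_a$ in both. Hence $\pi(w)\sim_As_a\sim_A\pi(w')$.

For (Back), let $s=\pi(w)\sim_At$. Replace $s$ by $t$. Then treat the agents $a\notin A$ one at a time: let $s_a$ be the representative of $t$, and reset the bits $h_{ab}$ so that $a$ becomes newer than everybody else. The resulting order lists $A$ in its old order, followed by the other agents.

For $a\notin A$, we have $s_a\sim_\Sigma t$. For $a\in A$, the new set $E'_a$ is contained in $E_a\cap A$, so $s_a\sim_{E'_a}s\sim_{E'_a}t$. Thus the new tuple lies in $W$, and it is $\sim_A$-related to $w$. □

**Theorem 3.4.** *For all $N\ge1$ and $k\ge2$, $f(N,k)\le N^k2^{k(k-1)}$.*

**Proof.** Take the cover of Lemma 3.3 and give each $w$ the label of $\pi(w)$. □

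## 4 The lower bound

### 4.1 Basic ideas and overview of the proof

A state of our pseudo-model consists of a number $z\in[q]$ and a string $\sigma$ of $r$ bits. Only the grand coalition knows $z$. This forces a factor $q$ for every agent, and the task is to obtain an excess over $q^k$.

Suppose that two coalitions know a bit together, but neither knows it alone. Take a state of the cover where the bit is $0$ and one where it is $1$. Combine the local states of the first coalition at the first state with those of the second coalition at the second. This combination cannot occur with both values of the bit.

Averaging this asymmetry over many coalitions, we find one whose local states can be fixed so as to halve, on average, the possibilities left to the others. The pseudo-model is designed so that this step can be repeated $m$ times. It follows that some small set of agents has an excess of $\Omega(m)$ bits.

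We then branch over all the local states of that set and run the argument afresh in each branch. After $m$ levels of branching, the excess is $\Omega(m^2)$ bits.

### 4.2 Construction of the pseudo-models

Fix integers $q\ge1$, $r\ge1$ and $\ell\ge2$. Put $m=r2^\ell$, and assume that $k\ge4\ell m$. Choose in $\Sigma$ disjoint *blocks* $B_1,\dots,B_{2m}$ of $2\ell$ agents each, and write

$$B_j=\{j\}\times[\ell]\times\{0,1\}.$$

Thus a block consists of $\ell$ pairs. There may be agents outside all blocks.

A *color* is a string $\gamma\in\{0,1\}^\ell$. The *transversal* of color $\gamma$ in $B_j$ is

$$T_j^\gamma=\{(j,t,\gamma_t):t\in[\ell]\}.$$

No transversal contains another. For $A\subseteq\Sigma$, put

$$\mu_\gamma(A)=\#\{j:T^\gamma_j\subseteq A\},\qquad \mu(A)=\max_\gamma\mu_\gamma(A).$$

**Definition 4.1.** The pseudo-model $\mathcal P(q,r,\ell)$ has state set $[q]\times\{0,1\}^r$ and an arbitrary labeling. We put $(z,\sigma)\sim_A(z',\sigma')$ if

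1. $\sigma_i=\sigma'_i$ for all $i\in[r]$ with $i<\mu(A)$, and
2. $z=z'$ in case $A=\Sigma$.

So a coalition knows the $i$th bit exactly when it contains $i+1$ transversals of one color. As $\mu$ is monotone, this defines a pseudo-model. It is connected, because each $\sim_a$ is universal.

Until Theorem 4.8, fix a finite cover $(W,\pi)$ of $\mathcal P(q,r,\ell)$, and write $\pi(w)=(z(w),\sigma(w))$.

**Definition 4.2.** A *fiber* is a non-empty set of the form

$$F=\{w\in W:\ w|P=\xi\ \text{ and }\ \sigma(w)\text{ begins with }\tau\},$$

considered together with its *pinned set* $P\subseteq\Sigma$ and its *prefix* $\tau$. A block is *free* in $F$ if it is disjoint from $P$. If $\tau$ has length $i-1<r$, we put $F^\beta=\{w\in F:\sigma_i(w)=\beta\}$ for $\beta\in\{0,1\}$.

We use the following standard count.

**Lemma 4.3.** *Let $Y$ be a non-empty set of $d$-tuples. Suppose that, for every $y\in Y$ and every coordinate, at least $q$ members of $Y$ agree with $y$ outside that coordinate. Then $\#Y\ge q^d$.*

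**Proof.** For $i<d$, every initial segment of length $i$ occurring in $Y$ extends to at least $q$ initial segments of length $i+1$ occurring in $Y$. □

**Lemma 4.4.** *Let $F$ be a fiber with pinned set $P$.*

(a) *If $Q\cap P=\emptyset$, then $\#(F|Q)\ge q^{\#Q}$.*

(b) *If the prefix of $F$ has length $i-1<r$ and $\mu(P)\le i$, then $F^0$ and $F^1$ are both non-empty, and hence are fibers with pinned set $P$.*

**Proof.** (a) Let $w\in F$ and $a\in Q$. For each $z\in[q]$, (Back) gives a state $w_z\sim_{\Sigma\setminus\{a\}}w$ with $\pi(w_z)=(z,\sigma(w))$. All these states lie in $F$. They give $a$ pairwise different local states: otherwise two of them would be $\sim_\Sigma$-related by (1), contradicting (Forth). Now apply Lemma 4.3 to $F|Q$.

(b) Let $w\in F$. Flipping the $i$th bit of $\pi(w)$ gives a $\sim_P$-related state. Apply (Back). □

### 4.3 Halving phase

For a block $B_j$ that is free in a fiber $F$, define its *excess*

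$$e_j(F)=\log\frac{\#(F|B_j)}{q^{2\ell}}.$$

The excess is non-negative by Lemma 4.4(a), and it cannot increase when $F$ shrinks. For a set $J$ of indices of free blocks, put

$$\Phi(F,J)=\sum_{j\in J}e_j(F).$$

When $F^0$ and $F^1$ are fibers, put also

$$\Psi(F,J)=\tfrac12\bigl(\Phi(F^0,J)+\Phi(F^1,J)\bigr).$$

Then

$$\min_\beta\Phi(F^\beta,J)\ \le\ \Psi(F,J)\ \le\ \Phi(F,J).\tag{2}$$

**Lemma 4.5.** *Let $F$ be a fiber with pinned set $P$ and a prefix of length $i-1<r$. Suppose that $\mu(P)\le i$, and let $\gamma$ be a color with $\mu_\gamma(P)=i-1$. Let $J$ index $h\ge2$ free blocks. Then there are $j\in J$ and a fiber $G\subseteq F$, with the same prefix and with pinned set $P\cup T_j^\gamma$, such that*

$$\Psi(G,J\setminus\{j\})\ \le\ \Psi(F,J)-\frac{h-1}{2}.$$

**Proof.** Adding to $P$ the transversal $T_j^\gamma$ of a free block raises $\mu_\gamma$ to $i$ and leaves the other $\mu_{\gamma'}$ unchanged. By Lemma 4.4(b), $\Psi$ is therefore defined for $F$ and for every fiber $G$ of the stated form.

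Write $V_j^\beta=F^\beta|B_j$. Let $j\ne j'$ be in $J$, and let $u\in V_j^\beta$ and $v\in V_{j'}^{1-\beta}$. Say that $u$ *spares* $v$ if some $w\in F^{1-\beta}$ agrees with $v$ on $B_{j'}$ and with $u$ on $T_j^\gamma$.

We claim that $u$ and $v$ cannot spare each other. Otherwise, there are $w\in F^{1-\beta}$ and $w'\in F^\beta$ that both agree with $u$ on $T_j^\gamma$ and with $v$ on $T_{j'}^\gamma$. They also agree on $P$. By (1), $w\sim_Aw'$ for $A=P\cup T_j^\gamma\cup T_{j'}^\gamma$. Since $\mu_\gamma(A)=i+1$, (Forth) gives $\sigma_i(w)=\sigma_i(w')$, a contradiction.

Now choose an ordered pair $(j,j')$ of distinct members of $J$ and a bit $\beta$ uniformly at random. Then choose $u\in V_j^\beta$ and $v\in V_{j'}^{1-\beta}$ uniformly and independently. This distribution is invariant under the map

$$(j,j',\beta,u,v)\mapsto(j',j,1-\beta,v,u).$$

By the claim, $u$ spares $v$ with probability at most $1/2$. Fix $j$, $\beta$ and $u$ for which the conditional probability is at most $1/2$.

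Let $G$ be the set of states of $F$ that agree with $u$ on $T_j^\gamma$. It is non-empty, since $u\in F|B_j$. For $j'\in J\setminus\{j\}$, the set $G^{1-\beta}|B_{j'}$ consists exactly of the members of $V_{j'}^{1-\beta}$ spared by $u$. Let $\rho_{j'}>0$ be their proportion. The mean of the $\rho_{j'}$ is at most $1/2$, so concavity of the logarithm gives

$$\Phi(G^{1-\beta},J\setminus\{j\})-\Phi(F^{1-\beta},J\setminus\{j\})=\sum_{j'\in J\setminus\{j\}}\log\rho_{j'}\le-(h-1).$$

Also $\Phi(G^\beta,J\setminus\{j\})\le\Phi(F^\beta,J\setminus\{j\})$, because $G^\beta\subseteq F^\beta$. Averaging these two inequalities, and using $e_j(F^0),e_j(F^1)\ge0$, proves the lemma. □

Each bit of $\sigma$ supports one halving for each of the $2^\ell$ colors. This is why the excess can be much larger than $r$.

**Lemma 4.6.** *Let $F$ be a fiber with empty prefix and pinned set $P$, where $\mu(P)=0$. If at least $m+1$ blocks are free in $F$, then $e_j(F)\ge m/4$ for some free block $B_j$.*

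**Proof.** Let $J$ index $m+1$ free blocks. We shrink the pair $(F,J)$ in stages $i=1,\dots,r$. At the start of stage $i$, the current fiber has a prefix of length $i-1$, and its pinned set contains exactly $i-1$ transversals of each color. This holds for $i=1$ by assumption.

During stage $i$, apply Lemma 4.5 once for each color. Its hypotheses hold throughout: the colors already treated occur $i$ times in the pinned set, and the others occur $i-1$ times. At the end of the stage, replace the current fiber $G$ by whichever of $G^0$ and $G^1$ has the smaller value of $\Phi$. This gives the condition required for the next stage.

By (2), the decrease of $\Phi$ over a stage is at least the total decrease of $\Psi$ within it. Altogether, Lemma 4.5 is applied $r2^\ell=m$ times, with $h=m+1,m,\dots,2$. Since the final value of $\Phi$ is non-negative,

$$\Phi(F,J)\ \ge\ \sum_{h=2}^{m+1}\frac{h-1}2\ =\ \frac{m(m+1)}4.$$

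One of the $m+1$ summands of $\Phi(F,J)$ is therefore at least $m/4$. □

### 4.4 Counting phase

The excesses of different blocks cannot simply be added, since the blocks may carry the same information. Nor can we pin a whole block and apply Lemma 4.6 again, since a block contains every color. We therefore pin a part of a block that contains no transversal but retains half of the excess.

**Lemma 4.7.** *Let $F$ be a fiber with empty prefix and pinned set $P$, where $\mu(P)=0$. If $d\ge0$ and at least $m+d$ blocks are free in $F$, then*

$$\#(F|\Sigma)\ \ge\ q^{\,k-\#P}\,2^{dm/8}.$$

**Proof.** We use induction on $d$. For $d=0$, apply Lemma 4.4(a) with $Q=\Sigma\setminus P$.

Let $d\ge1$. By Lemma 4.6, some free block $B_j$ satisfies $\#(F|B_j)\ge q^{2\ell}2^{m/4}$. Split $B_j$ into its first pair $Q_1$ and the remainder $Q_2$. Since $\#(F|B_j)\le\#(F|Q_1)\cdot\#(F|Q_2)$, some $Q\in\{Q_1,Q_2\}$ satisfies

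$$\#(F|Q)\ge q^{\#Q}\,2^{m/8}.$$

As $\ell\ge2$, the set $Q$ misses a whole pair of $B_j$. Hence $\mu(P\cup Q)=0$.

Partition $F$ according to the value of $w|Q$. Each part $G$ is a fiber with empty prefix, pinned set $P\cup Q$, and at least $m+d-1$ free blocks. The sets $G|\Sigma$ are pairwise disjoint. By the inductive hypothesis,

$$\#(F|\Sigma)\ \ge\ q^{\#Q}\,2^{m/8}\cdot q^{\,k-\#P-\#Q}\,2^{(d-1)m/8},$$

as required. □

**Theorem 4.8.** *Let $q,r\ge1$, $\ell\ge2$, $m=r2^\ell$ and $k\ge4\ell m$. Then every finite cover $W$ of $\mathcal P(q,r,\ell)$ satisfies*

$$\#W\ \ge\ \#(W|\Sigma)\ \ge\ q^k\,2^{m^2/8}.$$

**Proof.** Apply Lemma 4.7 with $F=W$, $P=\emptyset$ and $d=m$. □

### 4.5 Choice of parameters

The pseudo-model has $q2^r$ states, so the excess must also pay for the $r$ bits.

**Theorem 4.9.** *Let $N\ge2$, $k\ge2^{19}$ and $\lambda=\max\{13,\log(k/\log N)\}$. There is a connected pseudo-model with $k$ agents and at most $N$ states, every finite cover $W$ of which satisfies*

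$$\#(W|\Sigma)\ \ge\ N^k\cdot2^{(k/(48\lambda))^2}.$$

*Consequently, $f(N,k)\ge N^k\cdot2^{(k/(48\lambda))^2}$.*

**Proof.** Put $b=\lfloor\log N\rfloor$ and $g(\ell)=k/(4\ell2^\ell)$. Then $g(13)\ge1$, and $g(\ell)\le3g(\ell+1)$ for $\ell\ge2$. Choose $\ell$ and $r$ as follows.

- If $g(13)<b$, let $\ell=13$ and $r=\lfloor g(13)\rfloor$.
- Otherwise, let $\ell\ge13$ be the largest integer with $g(\ell)\ge b$, and let $r=b$. In this case $2^\ell\le k/(4\ell b)\le k/\log N$.

In both cases, $13\le\ell\le\lambda$, $1\le r\le b$ and $r\le g(\ell)\le3r$. With $m=r2^\ell$, the last inequalities read

$$4\ell m\le k\le12\ell m.$$

Let $q=\lfloor N/2^r\rfloor\ge1$. Then $\mathcal P(q,r,\ell)$ has at most $N$ states, and $q\ge N/2^{r+1}\ge N/2^{2r}$. Since $384\ell\le2^\ell$ for $\ell\ge13$,

$$2rk\ \le\ \frac{24\ell}{2^\ell}\,m^2\ \le\ \frac{m^2}{16}.$$

Theorem 4.8 now gives

$$\#(W|\Sigma)\ \ge\ N^k\,2^{m^2/8-2rk}\ \ge\ N^k\,2^{m^2/16}\ \ge\ N^k\,2^{(k/(48\lambda))^2}.$$

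The bound on $f$ follows by Lemma 3.2. □

**Theorem 4.10.** *The following hold as $k\to\infty$.*

1. *For each fixed $\varepsilon>0$, $f(N,k)=N^k\cdot2^{\Theta(k^2)}$, uniformly for $N\ge2^{\varepsilon k}$.*
2. *$f(N,k)\ge N^k\cdot2^{\Omega(k^2/\log^2k)}$, uniformly for $N\ge2$. In particular, $f(2,k)=2^{k^{2-o(1)}}$.*

**Proof.** Combine Theorems 3.4 and 4.9. In the first case $\lambda\le\max\{13,\log(1/\varepsilon)\}$, and in the second $\lambda\le\log k$. □

## 5 Local states, secret sharing, and the size of formulae

A model can also be measured by its numbers of local states, which are the vertices of the corresponding simplicial model [10]. For large $N$, our bounds are tight in this measure too.

**Theorem 5.1.** *Let $k\ge2^{19}$ and $N\ge2^k$. Every pseudo-model with at most $N$ states has a cover with at most $N2^{k-1}$ local states per agent. For some such pseudo-model, every finite cover has an agent with at least $N2^{k/624^2}$ local states.*

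**Proof.** The first claim is part of Lemma 3.3. For the second, $\#(W|\Sigma)$ is at most the product of the agents' numbers of local states. Apply Theorem 4.9, where now $\lambda=13$. □

Next, let $\Gamma$ be an upward closed family of subsets of $\Sigma$, that is, an access structure. A *weakly private scheme* for sharing one bit under $\Gamma$ [3] consists of two finite non-empty sets $Y_0,Y_1$ of share vectors. Their projections to $A$ must be disjoint if $A\in\Gamma$, and equal otherwise.

**Theorem 5.2.** *For large $k$, there is an access structure on $k$ parties for which every weakly private scheme for one bit has $2^{\Omega(k^2/\log^2k)}$ share vectors. Hence the dealer needs $\Omega(k^2/\log^2k)$ random bits in the worst case.*

**Proof.** For $N=2$, the proof of Theorem 4.9 uses $\mathcal P(1,1,\ell)$. Let $\Gamma=\{A:\mu(A)\ge2\}$. Given a scheme, make $Y_0\cup Y_1$ a model by letting each agent see its own share. The map sending $Y_\beta$ to the state with bit $\beta$ is a cover, so Theorem 4.9 applies. A dealer using at most $\rho$ random bits produces at most $2^{\rho+1}$ vectors. □

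The formulae of Lemma 3.2 mention all coalitions, so they are exponentially long in $k$. We finish with a simpler argument for short formulae. The *size* of a formula is the number of occurrences of atoms, connectives and modal operators in it, **each $\mathbf D_A$ or $\mathbf C_A$ counting as one symbol**.

**Theorem 5.3.** *For large $n$ and $3\le k\le n$, the worst-case number of states in a smallest model of a satisfiable formula of size at most $n$ is $2^{\Theta(nk)}$.*

**Proof.** For the upper bound, we use the standard filtration. Given a model of $\theta$, take as states the sets of subformulae of $\theta$ true at its states. Relate two such sets by $\sim_A$ if they agree on all $\mathbf D_B\varphi$ with $B\subseteq A$ and on all $\mathbf C_B\varphi$ with $B\cap A\ne\emptyset$.

This is a pseudo-model with at most $2^n$ states. True modal subformulae propagate along the relevant relations, while witnesses and paths for false ones are inherited from the model. By induction on subformulae, it satisfies $\theta$. Theorem 3.4 then gives a model with at most $2^{nk+k^2}\le2^{2nk}$ states.

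For the lower bound, take a set $G$ of $h\ge1$ agents and two further agents $u,v$. Use an atom $e$, and atoms $x_1,\dots,x_d$ and $y_1,\dots,y_d$ read as binary numbers $x$ and $y$ modulo $2^d$. Let $\theta$ be $\mathbf C_\Sigma$ applied to the conjunction of the following formulae:

- $x_i\to(\mathbf D_Gx_i\wedge\mathbf D_{\{v\}}x_i)$ and $y_i\to\mathbf D_{\{u\}}y_i$, for $i\in[d]$;
- $e\to(y=x+1)$ and $\neg e\to(y=x)$;
- $e\to\widehat{\mathbf D}_{(G\setminus\{a\})\cup\{u\}}\neg e$ and $\neg e\to\widehat{\mathbf D}_{(G\setminus\{a\})\cup\{v\}}e$, for $a\in G$.

Here $y=x+1$ is the conjunction of $y_1\leftrightarrow\neg x_1$ and of the formulae $(y_{i+1}\leftrightarrow\neg x_{i+1})\leftrightarrow(x_i\wedge\neg y_i)$ for $i<d$. Thus $\theta$ has size $O(d+h)$.

To see that $\theta$ is satisfiable, take all valuations obeying the second item. Let $\sim_A$ require equal $y$ if $u\in A$, and equal $x$ if $v\in A$ or $G\subseteq A$. This is a pseudo-model of $\theta$, so Theorem 3.4 applies.

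Now take any model of $\theta$, and let $W$ be the set of states $\Sigma$-reachable from a state satisfying it. As the relations are symmetric, the first item says that $\sim_G$ and $\sim_v$ preserve $x$ in $W$, and that $\sim_u$ preserves $y$.

Fix $w\in W$ and $a\in G$. The two kinds of step demanded by the third item alternate, and both preserve the local states of $G\setminus\{a\}$. The first kind increments $x$, and the second keeps it. Hence all $2^d$ values of $x$ occur together with the tuple $w|(G\setminus\{a\})$. By (1), they occur with different local states of $a$. Lemma 4.3 gives $\#(W|G)\ge2^{dh}$.

Finally, take $d=\lfloor cn\rfloor$ for a small absolute constant $c>0$, and $h=\min\{k-2,d\}=\Omega(k)$. □

With size measured in this way and $k=n$, any procedure that lists the states of a model needs $2^{\Omega(n^2)}$ steps. So the quadratic exponent in the running time $O(k^{2n^2})$ stated in [9] cannot be avoided if an explicit model is required. This says nothing about the time needed only to decide satisfiability.

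## 6 Concluding remarks

We have shown that turning an $N$-state pseudo-model with $k$ agents into a model costs $N^k\cdot2^{\Theta(k^2)}$ states in the worst case, for large $k$ and $N\ge2^k$. An almost quadratic exponent is forced even by two states. Thus the infinite unraveling of [9] can be replaced by a finite construction, but no replacement is much smaller in the worst case than the one using time-stamps.

Two questions remain open. For small $N$, our bounds on $\log(f(N,k)/N^k)$ differ by a factor of order up to $\log^2k$, and we do not know whether $f(2,k)=2^{\Theta(k^2)}$. For large $N$, we have not determined the constant in front of $k^2$.

## References

[1] M. Ajspur, V. Goranko, D. Shkatov. Tableau-based decision procedure for the multiagent epistemic logic with all coalitional operators for common and distributed knowledge. *Logic Journal of the IGPL* 21, 2013. arXiv:1201.5346.

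[2] V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2), 2014. arXiv:1309.5822.

[3] A. Beimel, M. Franklin. Weakly-private secret sharing schemes. In *TCC 2007*, 253–272.

[4] A. Beimel, Y. Ishai, E. Kushilevitz, H. Li. Cryptography with weak privacy. Cryptology ePrint Archive, Paper 2025/1978.

[5] C. Blundo, A. De Santis, U. Vaccaro. Randomness in distribution protocols. *Information and Computation* 131, 1996.

[6] L. Csirmaz. The dealer's random bits in perfect secret sharing schemes. *Studia Scientiarum Mathematicarum Hungarica* 32, 1996.

[7] L. Csirmaz. The size of a share must be large. *Journal of Cryptology* 10, 1997.

[8] R. Fagin, J. Y. Halpern, M. Y. Vardi. What can machines know? On the properties of knowledge in distributed systems. *Journal of the ACM* 39, 1992.

[9] V. Goranko, D. Shkatov. Tableau-based procedure for deciding satisfiability in the full coalitional multiagent epistemic logic. In *LFCS 2009*, LNCS 5407.

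[10] É. Goubault, R. Kniazev, J. Ledent, S. Rajsbaum. Semi-simplicial set models for distributed knowledge. In *LICS 2023*. arXiv:2303.14976.

[11] A. Israeli, M. Li. Bounded time-stamps. *Distributed Computing* 6, 1993.

[12] C. Williamson. Secret sharing at the Shannon ceiling. arXiv:2608.17047, 2026.
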